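# Memory of mean-payoff games with concave normalisations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the factor $1/n$ in the objective $\limsup_n \frac1n\sum_{i<n}w_i<0$ by $1/f(n)$, where $f$ is concave, increasing and unbounded, and compute the exact memory that Eve needs over arbitrary game graphs. With bounded integer weights, the objective is positional if and only if $n\,f(f(n))=O(f(n)^2)$, and the memory can take every value in $\{1,2,\dots,\infty\}$. With unbounded integer weights, the memory is finite only when $f=\Theta(n)$.

### Context

Over finite graphs, mean-payoff games are positional however the limit is taken [EM79]. Over infinite graphs the definition matters. Ohlmann [Ohl23b] (see also [OS26]) showed that the objective $\limsup_n \frac1n\sum_{i<n}w_i<0$ is positional for Eve, unlike its variants with $\liminf$ or with $\le$. Other mean-payoff and total-payoff thresholds are studied in [BIPTV24].

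Ohlmann's objective asks that the partial sums go to $-\infty$ at linear speed. Casares, Ohlmann and Vandenhove [COV24] proved that positionality also holds when no speed is prescribed, and Sun [Sun26] extended this to countable disjunctions. What happens at the speeds in between, such as $\sqrt n$ or $n/\log n$? The question does not seem to have been raised. Chatterjee, Doyen and Singh [CDS11] vary the coefficients of the average, but they work over finite graphs, where all these speeds yield the same winner.

### Result

Although both extremes are positional, the speeds in between need not be. With bounded weights, the speed $n/\log n$ is positional, whereas $\sqrt n$ and $\log n$ require infinite memory. For $0<\alpha<1$, the speed $n\,e^{-(\log n)^\alpha}$ is positional if $\alpha\le 1/2$ and requires infinite memory otherwise.

These are instances of a formula which gives the memory for every concave speed. The upper bound comes from a partially ordered universal graph that generalises the one in [Ohl23b]. The lower bound comes from an explicit game of out-degree 2.

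We use the terminology of Casares and Ohlmann [CO25]. In particular, a strategy for Eve is a sinkless graph with an initial vertex and a morphism to the game graph, along which all of Adam's moves can be lifted. It has *memory* $\le k$ if each vertex of the game has at most $k$ preimages. The memory of an objective is the least $k$ that suffices in all games won by Eve, or $\infty$ if there is no such integer. *Positional* means memory 1.

A graph *satisfies* an objective if all its infinite paths do, and $T[v]$ is the subtree of $T$ rooted at $v$. We rely on the following result.

**Fact** ([CO25, Section 3]; [Ohl23a] for $k=1$). *Let $W$ be a prefix-independent objective and let $U$ be a graph satisfying $W$. Assume that $U$ carries a well-founded partial order with antichains of size at most $k$, which is monotone: $u\ge v\xrightarrow{w}v'\ge u'$ implies $u\xrightarrow{w}u'$. If every tree $T$ satisfying $W$ (sinks allowed) has a vertex $v$ with a morphism $T[v]\to U$, then $W$ has memory at most $k$.*

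### Mean-payoff at rate $f$

A *rate* is a concave increasing bijection $f$ of $[0,\infty)$. Formulas such as $n/\log n$ are understood for large $n$, and extended linearly down to $0$. We fix an integer $B\ge1$ and consider the prefix-independent objective
$$
W_f=\Big\{w\in\{-B,\dots,B\}^\omega \;\Big|\; \limsup_n \frac1{f(n)}\sum_{i=0}^{n-1}w_i<0\Big\}.
$$
The function $\rho(t)=f(t)/t$ is non-increasing. If its limit is positive, then $W_f$ is the mean-payoff objective, which is positional even with unbounded weights [Ohl23b]. From now on we assume that $f$ is *sublinear*, meaning that $\rho(t)\to0$.

The *window* of a large real number $n$ is the interval $[f(n),n]$. Let $\operatorname{pc}(f)$, the *number of pieces* of $f$, be the least $k$ for which there is a constant $C$ with the following property:

> for all large $n$, there are $k$ affine functions with non-negative coefficients whose minimum lies between $f$ and $Cf$ on the window of $n$.

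If there is no such $k$, we set $\operatorname{pc}(f)=\infty$.

**Theorem 1.** *For every sublinear rate $f$ and every $B\ge1$, the memory of $W_f$ over arbitrary game graphs is exactly $\operatorname{pc}(f)$.*

To see why windows appear, call *gain* of a finite path the opposite of the sum of its weights. If Eve is on schedule and has gained about $f(n)$, then the elapsed time lies between about $f(n)$ and $n$. As in energy games, keeping track of the gain costs no memory. Memory serves to resolve the remaining uncertainty about time, which matters only when $f$ is far from affine on the window.

**Corollary 2.** *The following hold for sublinear rates and bounded weights.*

1. *$W_f$ is positional if and only if $n\,f(f(n))=O(f(n)^2)$.*
2. *If $f(2n)/f(n)$ converges, then the memory of $W_f$ is $1$ or $\infty$.*
3. *Let $k\ge2$, and let $\beta>1$ satisfy $\beta^{k-2}<2<\beta^{k-1}$. If $f$ interpolates $\sqrt t$ linearly between $0$ and the points $2^{\beta^i}$, $i\in\mathbb N$, then $W_f$ has memory exactly $k$.*

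The condition in item 1 reads $\rho(n\rho(n))=O(\rho(n))$, a bounded form of a classical condition on slowly varying functions [BS71]. For $f(n)=n\,e^{-(\log n)^\alpha}$ and $L=\log n$, we have
$$
\log\frac{\rho(f(n))}{\rho(n)}=L^\alpha-(L-L^\alpha)^\alpha\sim\alpha L^{2\alpha-1},
$$
which explains the threshold $\alpha=1/2$. The other examples announced above also follow from items 1 and 2.

Without a bound on the weights, the linear rate is the only one with finite memory.

**Proposition 3.** *If weights range over all of $\mathbb Z$, then $W_f$ has infinite memory for every sublinear rate $f$, even over games of finite out-degree.*

### Bends

We will freely use that a rate is subadditive and satisfies $f(\lambda t)\le\lambda f(t)$ for $\lambda\ge1$. Its right derivative $f'$ is positive, non-increasing and at most $\rho$.

Let $C\ge1$. An interval $[s,t]\subseteq(0,\infty)$ is *$C$-bent* if it contains a *witness* $x$ such that
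$$
f(x)\ge C\big(f(s)+x\rho(t)\big).
$$
For this it is enough that $f(x)\ge2Cf(s)$ and $\rho(x)\ge2C\rho(t)$. Say that $x$ is *flat* if $f(4Cx)\le2f(x)$. Bent intervals arise in two ways.

* **(B1)** If $x=f^{-1}(2Cf(s))$ is flat and $f(t)\ge4Cf(s)$, then $[s,t]$ is $C$-bent. Indeed $4Cx\le t$, so $\rho(t)\le\rho(4Cx)\le\rho(x)/(2C)$.
* **(B2)** If $R\ge1$, $f(Rs)\ge2Cf(s)$ and $\rho(s)\ge2CR\rho(t)$, then $[s,t]$ is $C$-bent. Indeed $t/s\ge\rho(s)/\rho(t)\ge R$ and $\rho(Rs)\ge\rho(s)/R$, so $Rs$ is a witness.

A window *has $k$ $C$-bends* if it contains $k$ intervals that are $C$-bent and have disjoint interiors. An interval containing a $C$-bent one is itself $C$-bent. We may therefore take these intervals to be $[t_0,t_1],\dots,[t_{k-1},t_k]$, with $t_0=f(n)$ and $t_k=n$.

The next lemma uses the usual greedy discretisation of a concave function (compare [BK91]).

**Lemma 4.** *Let $k\geq 1$. We have $\operatorname{pc}(f)\le k$ if and only if there is $C\ge1$ such that, for all large $n$, the window of $n$ does not have $k$ $C$-bends.*

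*Proof.* Assume that the minimum of $k$ affine functions with non-negative coefficients lies between $f$ and $Cf$ on a window. Let $t_0<\dots<t_k$ be points of this window. At two of them, say $s<t$, the minimum is attained by the same function $x\mapsto \alpha+\lambda x$. Then $\alpha\le Cf(s)$ and $\lambda\le C\rho(t)$, so $[s,t]$ is not $2C$-bent. Hence the window does not have $k$ $2C$-bends.

Conversely, assume that the window of $n$ does not have $k$ $C$-bends. For fixed $s$, the quantity $\max_{x\in[s,t]}f(x)/(f(s)+x\rho(t))$ is continuous in $t$ and equals $1/2$ at $t=s$. Let $t_0=f(n)$. Let $t_b$ be the least $t\le n$ such that $[t_{b-1},t]$ is $C$-bent, or $n$ if there is none. This sequence reaches $n$ in at most $k$ steps.

By continuity, the function $x\mapsto C(f(t_{b-1})+x\rho(t_b))$ is at least $f$ on $[t_{b-1},t_b]$. It is also at least $f$ outside this interval, by monotonicity of $f$ and $\rho$. Finally, it is at most $2Cf$ on $[t_{b-1},t_b]$. So the minimum of these functions lies between $f$ and $2Cf$ on the window. ∎

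The pieces given by the definition of $\operatorname{pc}(f)$ vary from one window to the next. To build a graph, we need a single subdivision of time.

**Lemma 5.** *Assume $\operatorname{pc}(f)\le k$. There exist $K\ge1$, $1\le J\le\infty$ and reals $1\le a_0<a_1<\cdots$, indexed by $0\le j<J$, such that the following hold, with the convention $a_J=\infty$ when $J$ is finite.*

* *(i) $\rho(a_0)\le 1/(32K)$, and $f(a_{j+1})\ge2f(a_j)$ whenever $j+1<J$.*
* *(ii) $a_{j+1}\le Kf(a_{j+k})$ whenever $j+k<J$.*
* *(iii) $f(n)\le K\big(f(a_j)+nf'(t)\big)$ for all $j<J$ and all reals $t\in[a_0,a_{j+1}]$ and $n\ge f(t)$.*

*Proof.* Take $C$ from Lemma 4 and an integer $r$ with $2^r\ge2C$. Set $R=(4C)^r$ and $K=4C(2CR)^k\ge8C^2$. Choose $a_0\ge1$ so large that $\rho(a_0)\le1/(32K)$ and that no window of a number $n\ge a_0$ has $k$ $C$-bends.

Call $s$ a *corner* if $f^{-1}(2Cf(s))$ is flat. The corners form a closed subset of $(0,\infty)$. Let $a_{j+1}$ be the least corner with $f(a_{j+1})\ge4Cf(a_j)$, and stop if there is none. This gives (i).

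For (ii), let $n=f^{-1}(4Cf(a_{j+k}))$. By (B1), the points $a_{j+1}<\dots<a_{j+k}<n$ delimit $k$ intervals that are $C$-bent. These cannot all lie in the window of $n$, hence $a_{j+1}<f(n)\le Kf(a_{j+k})$.

For (iii), note that $f(n)\le f(t)+(n-t)f'(t)$, so the case $n>t$ follows from the case $n=t$. We may thus assume $f(t)\le n\le t$. We may also assume $f(n)>8C^2f(a_j)$, as otherwise there is nothing to prove.

Then no $x\in[n,t]$ is flat. Indeed, $s=f^{-1}(f(x)/(2C))$ would be a corner with $f(s)\ge4Cf(a_j)$ and $s<a_{j+1}$. In particular $t$ is not flat, so
$$
4Ct\,f'(t)\ge f(4Ct)-f(t)>f(t),
$$
which gives $\rho(t)\le4Cf'(t)$.

Now let $[s,s']\subseteq[n,t]$ satisfy $\rho(s)\ge2CR\rho(s')$. Then $Rs\le s'$, and the absence of flat points gives $f(Rs)\ge2^rf(s)$. So $[s,s']$ is $C$-bent by (B2). Since $[n,t]$ lies in the window of $t$, it cannot be cut into $k$ such intervals. Therefore $\rho(n)<(2CR)^k\rho(t)\le Kf'(t)$, which proves (iii). ∎

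### A well-founded monotone graph

Assume $\operatorname{pc}(f)\le k$, and fix $K$, $J$ and $(a_j)$ as in Lemma 5. For $j<J$, let $g_j$ be the rate that coincides with $f$ up to $a_{j+1}$ and continues with constant slope $f'(a_{j+1})$. (If $a_{j+1}=\infty$, then $g_j=f$.) Thus $g_j'(t)=f'(\min(t,a_{j+1}))$. For $m\ge1$, let
$$
\operatorname{toll}_m(j,j')=\begin{cases}f(a_{j'})/m^2&\text{if }j'>j,\\0&\text{otherwise.}\end{cases}
$$
The graph $U$ has vertices
$$
V(U)=\big\{(m,j,t)\in\mathbb N^3 \;\big|\; m\ge1,\ \ j<J,\ \ t\ge a_j,\ \ g_j(t+1)\le a_{j+1}/K\big\}.
$$
For $|w|\le B$, it has an edge $(m,j,t)\xrightarrow{w}(m',j',t')$ exactly when
$$
m>m'\quad\text{or}\quad\big[\,m=m'\ \text{ and }\ mw\le g_j(t)-g_{j'}(t'+1)-\operatorname{toll}_m(j,j')\,\big].
$$
For $f(t)=t$ and $J=1$, the last inequality becomes $mw\le t-t'-1$, as in [Ohl23b]. Every vertex has a self-loop of weight $-1$, because $f'(a_0)\le1$.

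Two vertices are comparable when their indices $j$ agree modulo $k$, and they are then ordered lexicographically. So $U$ is a union of $k$ well-ordered chains.

Let us check monotonicity. If $(m,j,t)\ge(m,j',t')$, then
$$
j\ge j',\qquad g_j(t)\ge g_{j'}(t')\qquad\text{and}\qquad g_j(t+1)\ge g_{j'}(t'+1).
$$
This is clear for $j=j'$. Otherwise $j\ge j'+k$, and (ii) gives $g_{j'}(t'+1)\le a_{j'+1}/K\le f(a_{j'+k})\le g_j(t)$. Monotonicity follows, since the toll is non-increasing in its first argument and non-decreasing in its second.

**Lemma 6.** *Every infinite path in $U$ has its label in $W_f$.*

*Proof.* Along an infinite path, the first coordinate stabilises. By prefix-independence, we may assume that the path is $(m,j_0,t_0)\xrightarrow{w_0}(m,j_1,t_1)\xrightarrow{w_1}\cdots$. Put $h_i=g_{j_i}(t_i)$ and $d_i=g_{j_i}(t_i+1)-h_i$, so that
$$
mw_i\le h_i-h_{i+1}-d_{i+1}-\operatorname{toll}_m(j_i,j_{i+1}).\tag{1}
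$$
Fix an integer $n\ge h_0$. Since $w_i\ge-B$, we get $h_i+d_i\le h_0+mBi\le2mBn$ for $1\le i\le n$. Let
$$
j=\max_{0\le i\le n}j_i\qquad\text{and}\qquad t=\max_{1\le i\le n}\min(t_i+1,\,a_{j_i+1}).
$$
Then $t\in[a_0,a_{j+1}]$ and $f(t)\le2mBn$, so (iii) yields
$$
f(n)\le f(2mBn)\le2KmB\big(f(a_j)+nf'(t)\big).
$$
Moreover, $d_i\ge g_{j_i}'(t_i+1)\ge f'(t)$ for $1\le i\le n$. The tolls of the first $n$ edges add up to at least $(f(a_j)-f(a_{j_0}))/m^2$, and $f(a_{j_0})\le h_0$. Summing (1), we obtain
$$
m\sum_{i=0}^{n-1}w_i\le2h_0-\frac{f(a_j)+nf'(t)}{m^2}\le2h_0-\frac{f(n)}{2KBm^3}.
$$
This holds for all large $n$, so $w\in W_f$. ∎

### Proof of universality

Together with Lemma 6 and the Fact, the next lemma gives the upper bound in Theorem 1.

**Lemma 7.** *Every tree $T$ satisfying $W_f$, possibly with sinks, has a vertex $v$ such that $T[v]\to U$.*

*Proof.* The first step adapts the corresponding claim in [Ohl23b].

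**Claim 8.** *There are a vertex $v$ and an integer $q\ge1$ such that every finite path $\pi$ from $v$ has gain at least $f(|\pi|)/q-q$.*

*Proof of the claim.* Suppose not. We build an infinite path in steps, starting from the empty path at the root. At step $i$, let $\pi$ be the current path and take $q\ge\max(i,|\operatorname{gain}(\pi)|,1)$. From the end of $\pi$ there is a path $\pi'$ with gain less than $f(|\pi'|)/q-q$, and $\pi'$ is necessarily non-empty. Then $\operatorname{gain}(\pi\pi')<f(|\pi\pi'|)/q$. Since $q\to\infty$, the resulting path violates $W_f$. ◁

Fix such $v$ and $q$, and fix integers $n_0\ge\max(2q,a_0)$ and $m\ge4(32KB)^2q$. Given a path from $v$, write $n_0$ letters $-1$ in front of its label, and call the resulting word $w_0w_1\cdots$.

For $n\ge n_0$ we will define a vertex $(m,j_n,t_n)$ of $U$, depending only on $w_0\cdots w_{n-1}$, in such a way that $(m,j_n,t_n)\xrightarrow{w_n}(m,j_{n+1},t_{n+1})$. As $T$ is a tree, this defines a morphism $T[v]\to U$.

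Let $x_n=-m\sum_{i<n}w_i$. By (i) we have $n_0-q\ge n_0/2\ge f(n_0)$. So Claim 8 and subadditivity give, for $n\ge n_0$,
$$
x_n\ge m\big(f(n_0)+f(n-n_0)/q\big)\ge4(32KB)^2f(n).\tag{2}
$$

The index $j_n$ has to be large when either $n$ or $x_n$ is large. Since $x_n$ may oscillate and each increase of the index costs a toll, we only look at $x_n$ from time to time. Let $D=16KmB$ and $\ell_j=\lceil a_j/D\rceil$. Say that an index $j<J$ is *active at time $n$* if
$$
n\ge a_j\qquad\text{or}\qquad x_{n'}\ge a_j/(4K),
$$
where $n'$ is $n$ rounded down to a multiple of $\ell_j$. Note that $|x_n-x_{n'}|\le mB(\ell_j-1)\le a_j/(16K)$.

If $j$ is active at time $n$, then $a_j\le Dn$, because $x_{n'}\le mBn$. Moreover, the index $0$ is active at all times $n\ge n_0$. For these $n$ we can therefore let $j_n$ be the largest active index, and set
$$
P_n=\sum_{i=n_0}^{n-1}\operatorname{toll}_m(j_i,j_{i+1}).
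$$

**Claim 9.** *For $n\ge n_0$ and $j=j_n$, we have*
$$
n<a_{j+1},\qquad 4f(a_j)\le x_n\le \frac{a_{j+1}}{2K}\qquad\text{and}\qquad P_n\le \frac{x_n}4 .
$$

*Proof of the claim.* Either $a_{j+1}=\infty$ or $j+1$ is inactive, and this gives both bounds involving $a_{j+1}$. If $n\ge a_j$, the lower bound on $x_n$ follows from (2). Otherwise $x_n\ge3a_j/(16K)\ge6f(a_j)$ by (i).

We now bound $P_n$. A non-zero toll with $j_{i+1}=j'$ requires $j'$ to be inactive at time $i$ and active at time $i+1$. Then $i+1$ is either $\lceil a_{j'}\rceil$ or a positive multiple of $\ell_{j'}$ smaller than $a_{j'}$. For a given $j'$, this happens at most $D+1\le 2D$ times. Since the values $f(a_{j'})$ at least double with each index,
$$
P_n\le\frac{2D}{m^2}\sum_{j'\,:\,a_{j'}\le Dn}f(a_{j'})\le\frac{4D}{m^2}f(Dn)\le\frac{4D^2}{m^2}f(n)=(32KB)^2f(n).
$$
We conclude by (2). ◁

Set $e_n=x_n-2f(n-1)-P_n$. By (2) and Claim 9, we have $x_n/2\le e_n\le x_n$. Let $t_n$ be the largest integer such that $g_{j_n}(t_n)\le e_n$.

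**Claim 10.** *For $n\ge n_0$, the triple $(m,j_n,t_n)$ is a vertex of $U$, and $(m,j_n,t_n)\xrightarrow{w_n}(m,j_{n+1},t_{n+1})$ is an edge.*

*Proof of the claim.* Let $j=j_n$. We have $g_j(n)=f(n)\le e_n$ and $g_j(\lceil a_j\rceil)\le2f(a_j)\le e_n$, so $t_n\ge\max(n,a_j)$. Also
$$
g_j(t_n+1)\le2g_j(t_n)\le2x_n\le a_{j+1}/K.
$$
Hence the triple is a vertex.

Since $t_n\ge n$, concavity gives $g_j(t_n+1)-g_j(t_n)\le g_j'(n)=f'(n)$. Using this at times $n$ and $n+1$, we get
$$
g_{j_n}(t_n)\ge e_n-f'(n)\qquad\text{and}\qquad g_{j_{n+1}}(t_{n+1}+1)\le e_{n+1}+f'(n).
$$
On the other hand,
$$
e_n-e_{n+1}=mw_n+2\big(f(n)-f(n-1)\big)+\operatorname{toll}_m(j_n,j_{n+1}),
$$
and $f(n)-f(n-1)\ge f'(n)$. It follows that
$$
g_{j_n}(t_n)-g_{j_{n+1}}(t_{n+1}+1)\ge mw_n+\operatorname{toll}_m(j_n,j_{n+1}),
$$
which is the condition for an edge. ◁

This provides the morphism. ∎

### A matching game

The next lemma gives the lower bound in Theorem 1, which is trivial when $\operatorname{pc}(f)=1$.

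**Lemma 11.** *Assume $\operatorname{pc}(f)\ge2$. There is a countable game with objective $W_f$, out-degree at most 2 and weights in $\{-1,0,1\}$ which Eve wins, but not with any finite memory smaller than $\operatorname{pc}(f)$.*

In this game, Adam hides the true state among several and Eve has to pick one, a device borrowed from [Ohl23a]. Each affine piece of $f$ acts as a tariff, with an entry fee and a running cost, as in multislope ski rental [LPR12].

*Proof.* The game is an infinite sequence of finite stages, and we first describe one stage.

Let $1\le k<\operatorname{pc}(f)$ and $C\ge6$. By Lemma 4 there are $t_0<\dots<t_k$, with $t_0=f(t_k)$ as large as we wish, such that each $[t_{b-1},t_b]$ is $C$-bent. We require in particular $t_0\ge1$ and $f(t_0)\ge1$. Let $\tau_b$ be a witness for $[t_{b-1},t_b]$, and let $\tau_0=t_0$. For $0\le b\le k$, set
$$
F_b=\lceil f(t_b)\rceil\qquad\text{and}\qquad c_b=\lceil\tau_b\,\rho(t_b)\rceil,
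$$
and put $F_{-1}=0$. Then $1\le c_b\le F_b$. Distinguishing whether or not $r\tau_b\le t_b$, we see that
$$
f(r\tau_b)\le F_b+rc_b\qquad\text{for all }r\ge0.\tag{3}
$$
For $b\ge1$, the choice of $\tau_b$ gives
$$
F_{b-1}+c_b\le3\big(f(t_{b-1})+\tau_b\rho(t_b)\big)\le\frac{3f(\tau_b)}C\le\frac{F_b}2.\tag{4}
$$

Let $H=3F_k$. The stage has an entrance $o$ and an exit $o'$. Adam owns $o$ and the pairs $(b,h)$ with $b\in\{0,\dots,k\}$ and $h\in\{0,\dots,H\}$. Eve owns the tuples $\bar h=(h_0,\dots,h_k)\in\{0,\dots,H\}^{k+1}$. For all $b$, $h$ and $\bar h$, the following moves are available.

| move | from | to | gain |
|---|---|---|---|
| enter | $o$ | $(b,0)$ | $F_b$ |
| offer | $(b,h)$ | $\bar h$ | $h_b-h+c_b$ |
| answer | $\bar h$ | $(b,h_b)$ | $0$ |
| leave | $(b,h)$ | $o'$ | $-h$ |

An offer followed by an answer is a *round*. The moves are implemented as follows.

* A gain $\gamma$ is realised by $|\gamma|$ consecutive edges, all of weight $-1$ or all of weight $1$.
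* Each offer from $(b,h)$ ends with $\lceil\tau_b\rceil$ additional edges of weight $0$.
* The entering moves share a single path of weight $-1$ edges, from which Adam branches off. The $F_b$ are distinct by (4).
* Every other choice is made through a balanced binary tree of weight $0$ edges, owned by the player who chooses.

Since $F_k=\lceil t_0\rceil$, the trees have depth $O(k\log t_0)$. We take $t_0$ large enough for this depth to be at most $t_0$. All gains are at most $4F_k\le8t_0$ in absolute value. Therefore:

> $(*)$ entering at $(b,0)$, playing a round from $(b,h)$, and leaving from $(b,h)$ each take at most $12\tau_b$ steps.

**Claim 12.** *Let $\varepsilon=\min(1/36,1/f(1))$. If Eve always answers with the index $b$ at which Adam entered, then every resulting finite path $\pi$ from $o$ inside the stage has gain at least $\varepsilon f(|\pi|)$.*

*Proof of the claim.* During the entering move, the gain is at least the length, and hence at least $f(|\pi|)/f(1)$. After $r$ rounds, the play is at some $(b,h)$ with gain $F_b+rc_b+h$. Throughout the next round or leaving move, the gain stays at least $F_b+rc_b$. By $(*)$, the length stays at most $12(r+2)\tau_b$. So (3) gives
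$$
f(|\pi|)\le12\big(F_b+(r+2)c_b\big)\le36(F_b+rc_b),
$$
which proves the claim. ◁

**Claim 13.** *Consider a strategy with memory at most $k$, and any of its vertices above $o$. From this vertex, the strategy has a path $\pi$ ending above $o'$ with gain at most $15f(|\pi|)/C$.*

*Proof of the claim.* Suppose not. All paths below are paths of the strategy starting at the given vertex.

The *surplus* of a path ending above $(b,h)$ is its gain minus $h$. This is the total gain obtained if Adam leaves at once, so by our assumption it is positive. Let $p_b$ be the least surplus of a path ending above a pair with index $b$. The entering move shows that $p_b$ exists and is at most $F_b$. Define a tuple $\bar h$ by
$$
h_b=F_k-p_b+4F_{b-1}.
$$
By (4), each $h_b$ lies in $\{0,\dots,H\}$.

For each $b$, take a path realising $p_b$ and extend it by the offer $\bar h$. Call the result $\pi_b$. If the strategy can continue $\pi_b$ with the answer $b'$, then the surplus becomes
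$$
p_b+c_b+h_b-h_{b'}=p_{b'}+c_b+4F_{b-1}-4F_{b'-1}.
$$

* If $b'>b$, then $c_b+4F_{b-1}\le3F_b<4F_{b'-1}$. The surplus is thus less than $p_{b'}$, contradicting minimality.
* If $b'<b$, then the surplus is at most $5F_{b-1}+c_b$, which is at most $15f(\tau_b)/C$ by (4). Since $|\pi_b|\ge\tau_b$, leaving at once contradicts our assumption.

So the only possible answer after $\pi_b$ is $b$. The paths $\pi_0,\dots,\pi_k$ therefore end in $k+1$ distinct vertices above $\bar h$, which is impossible with memory $k$. ◁

Now chain stages $i=1,2,\dots$, identifying each exit with the next entrance. Stage $i$ has parameters $k_i=\min(i,\operatorname{pc}(f)-1)$ and $C_i=15\cdot2^i$, and the game starts at the first entrance. By Claim 12 and subadditivity, Eve can ensure a gain of at least $\varepsilon f(n)$ after $n$ steps, for all $n$. So she wins.

Consider a strategy with finite memory $\mu<\operatorname{pc}(f)$. In the stages $i<\mu$, let Adam enter and leave immediately. In each stage $i\ge\mu$ we have $\mu\le k_i$, so Claim 13 provides a path $\pi_i$ through the stage with gain at most $2^{-i}f(|\pi_i|)$.

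Let $N_i$ be the total length at the end of stage $i$. For any fixed $i_0\ge\mu$, the total gain at that point is at most $O(1)+2^{-i_0}f(N_i)$ as $i\to\infty$. Since $i_0$ is arbitrary, the play violates $W_f$. ∎

This completes the proof of Theorem 1.

### Consequences

*Proof of Corollary 2.* For item 1, assume first that $\rho(f(n))\le C\rho(n)$ for all large $n$. Then $x\mapsto\rho(f(n))\,x$ lies between $f$ and $Cf$ on the window of $n$, so $\operatorname{pc}(f)=1$.

Conversely, assume $\operatorname{pc}(f)=1$ and apply Lemma 5 with $k=1$. If $J>1$, then (ii) gives $\rho(a_1)\ge1/K$, contradicting (i). So $J=1$, and (iii) gives
$$
f(f(t))\le K\big(f(a_0)+f(t)\rho(t)\big)\qquad\text{for all }t\ge a_0.
$$
Since $f(f(t))\to\infty$, it follows that $f(f(t))=O(f(t)^2/t)$.

For item 2, assume that $W_f$ is not positional, and fix $C$ and $k$. By Lemma 4, it suffices to find arbitrarily large $n$ whose window has $k$ $C$-bends.

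* Suppose $\lim f(2n)/f(n)>1$. Then some $R$ satisfies $f(Rs)\ge2Cf(s)$ for all large $s$. By item 1, there are arbitrarily large $n$ with $\rho(f(n))\ge(2CR)^k\rho(n)$, and (B2) gives the bends.
* Suppose the limit is $1$. Then all large points are flat. The ratio $f(n)/f(f(n))=1/\rho(f(n))$ eventually exceeds $(4C)^k$, and (B1) gives the bends.

For item 3, write $u_i=2^{\beta^i}$. If $n\in[u_i,u_{i+1}]$ and $i\ge k-1$, then $f(n)\ge\sqrt{u_i}>u_{i-k+1}$, because $\beta^{k-1}>2$. The window is thus covered by $k$ segments on which $f$ is affine, and $\operatorname{pc}(f)\le k$.

Conversely, fix $C$ and let $R=3C$. The slope of $f$ on $[u_i,u_{i+1}]$ is $1/(\sqrt{u_i}+\sqrt{u_{i+1}})$, and $u_{i+1}/u_i\to\infty$. Hence $f(u_i/R)/f(u_i)\to1/R$ and $f(Ru_i)/f(u_i)\to1$. For large $i$, the intervals $[u_i/R,Ru_i]$ are therefore disjoint and $C$-bent, with witness $u_i$. Since $\beta^{k-2}<2$, we also have $f(Ru_i)\le2\sqrt{u_i}\le u_{i-k+2}/R$ for large $i$. So the window of $Ru_i$ has $k-1$ $C$-bends, and $\operatorname{pc}(f)\ge k$ by Lemma 4. ∎

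*Proof of Proposition 3.* In the proof of Lemma 11, the relation $t_0=f(t_k)$ was used only to obtain $(*)$. With unbounded weights, we can implement each move by a single edge, followed by $\lceil\tau_b\rceil$ edges of weight $0$ in the case of an offer from $(b,h)$. The out-degree is then finite, and $(*)$ holds without any relation between $t_0$ and $t_k$.

So any $k$ consecutive $C$-bent intervals with $t_0\ge1$ and $f(t_0)\ge1$ can be used to build a stage. Such intervals exist for all $k$ and $C$: given $s$, choose $x$ with $f(x)\ge2Cf(s)$, and then $t$ with $\rho(x)\ge2C\rho(t)$. Taking $k_i=i$ gives a game that Eve wins, but not with finite memory. ∎

**Remark.** As in [CO25], memory updates may depend on the edges that are taken. We have not determined what is needed when they may depend only on the weights (chromatic memory). Normalisations that are not equivalent to a concave one, up to constant factors, are also outside the scope of these results.

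### References

* [BIPTV24] S. Bose, R. Ibsen-Jensen, D. Purser, P. Totzke and P. Vandenhove. The power of counting steps in quantitative games. *CONCUR*, 2024. arXiv:2406.17482.
* [BK91] Yu. Brudnyi and N. Krugljak. *Interpolation Functors and Interpolation Spaces I*. North-Holland, 1991.
* [BS71] R. Bojanić and E. Seneta. Slowly varying functions and asymptotic relations. *J. Math. Anal. Appl.* 34, 1971.
* [CDS11] K. Chatterjee, L. Doyen and R. Singh. On memoryless quantitative objectives. *FCT*, 2011. arXiv:1104.3211.
* [CO25] A. Casares and P. Ohlmann. Characterising memory in infinite games. *Log. Methods Comput. Sci.* 21(1), 2025. arXiv:2209.12044.
* [COV24] A. Casares, P. Ohlmann and P. Vandenhove. A positional $\mathbf\Pi^0_3$-complete objective. arXiv:2410.14688, 2024.
* [EM79] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8(2), 1979.
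* [LPR12] Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease, or buy: randomized algorithms for multislope ski rental. *SIAM J. Discrete Math.* 26(2), 2012.
* [Ohl23a] P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS* 2, 2023.
* [Ohl23b] P. Ohlmann. Positionality of mean-payoff games on infinite graphs. arXiv:2305.00347, 2023.
* [OS26] P. Ohlmann and M. Skrzypczak. Positionality in $\mathbf\Sigma^0_2$ and a completeness result. *Log. Methods Comput. Sci.* 22(2), 2026. arXiv:2309.17022.
* [Sun26] Y. Sun. Countable unions of positional $\mathbf\Pi^0_3$ objectives and a $\mathbf\Sigma^0_4$-complete example. arXiv:2612.00953, 2026.
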